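# Optimal Compressive Pattern Matching on Arbitrary Multispectral Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors and a small slack in the tolerance, how many linear measurements are needed to locate a given pattern in a multispectral image. Nothing is assumed about the image. For a pattern of convex shape, the answer is the largest number of occurrences that one image can contain when each must cover a pixel covered by none of the others. For other shapes, and for dictionaries of patterns, it is a related combinatorial quantity. A single polynomial-time algorithm attains these bounds, using masks with entries in $\{0,\pm1\}$ chosen in polylogarithmically many rounds. The lower bound holds for each individual pattern and against all adaptive real masks. Adaptivity is necessary: with masks fixed in advance, every pattern requires a number of measurements proportional to its number of possible positions.

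## 1. Introduction

Compressive sensing [1], [2] replaces the samples of a signal by a few inner products with known masks. Let $X$ be the $n\times B$ matrix of an image with $n$ pixels and $B$ bands. A single-pixel camera [3] that applies the same masks to all bands records
$$\Phi X,\qquad \Phi\in\mathbb R^{m\times n}.$$
When the goal is to reconstruct $X$, the required number $m$ of masks is well understood. Up to a logarithm, it is the sparsity of the image.

Often the goal is only to find something in the image. The smashed filter [4] compares the whole image with $M$ templates from $O(\log M)$ measurements. There are also guarantees for a single shifted template, with or without noise [5], [6], and for spectral targets in a Gaussian background [7]. Each of these results rests on a model of the entire scene.

Rousseau, Helbert, Carré and Blanc-Talon [8] considered a pattern of arbitrary shape $P\subset\mathbb Z^2$, which may appear anywhere and says nothing about the rest of the scene. They combined the $L_1$ detector of Guo and Osher [9] with shifted masks, optimized the shifts for rectangular shapes, and evaluated the detector numerically. Their work leaves two basic questions open. How many measurements does this task require, and how does that number depend on the pattern?

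We answer both questions for arbitrary images. Call a set of occurrences *essential* if each of them covers a pixel that the others do not. Let $\nu$ be the largest size of such a set in any image. For every pattern of convex shape, we prove
$$\nu/3\ \le\ \text{optimal number of measurements}\ \le\ \nu\cdot(\log n)^{O(1)}.$$
Thus $\nu$ plays for detection the part that sparsity plays for reconstruction. For a $b\times b$ pattern, the optimal measurement rate $m/n$ is, up to logarithms, $1/b^2$ if the pattern is aperiodic and $1/b$ if it is constant.

We obtain a similar characterization for all shapes and for approximate matches. We also show that the rate cannot fall below a constant if the masks are fixed in advance and the pattern has of order $n$ positions. In sparse recovery, adaptivity saves at most a logarithm [10]. Here it can reduce the number of measurements from order $n$ to $(\log n)^{O(1)}$.

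We know of no earlier characterization of this kind. Worst-case pattern matching has been studied under other costs. Streaming algorithms [11], [12] read every sample and save memory. Sampling algorithms [13] save reads when many mismatches are tolerated. The sketching bounds of [14] concern an encoder that does not know the pattern.

Several of our tools have a history. The exact algorithm of Section 3.1 adapts the halving method of query learning [15], and our general parameter is related to the fractional hitting numbers used for AND decision trees [16]. Private pixels correspond to non-redundancy in sparsification [17]. Lemma 3.2 is a variant of precision sampling [18] built on CountSketch [19]. Section 5.2 uses the Clarkson–Shor method [20], much as Chan and Har-Peled [21] do for pseudo-disks.

Section 2 sets up the problem and states the results. Section 3 gives the algorithm and Section 4 the lower bounds. Section 5 relates the bounds to the geometry of the pattern and works out examples. Section 6 concludes, and two technical lemmas are proved in the appendices.

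## 2. Pattern matching from measurements

### 2.1 Acquisition model and matching problem

An image assigns a spectrum $X_t\in\mathbb R^B$ to each pixel $t$ of a set $\Omega$ of size $n$. We write $|\cdot|$ for the Euclidean norm of a spectrum, and
$$\|Z\|_W^2=\sum_{t\in W}|Z_t|^2\qquad (W\subset\Omega).$$
A *measurement* with mask $f\in\mathbb R^\Omega$ returns $f^TX=\sum_t f_tX_t$. An algorithm may choose each mask as a measurable function of its random coins and of the earlier answers. A *round* is a batch of masks chosen together.

A *candidate* $i$ consists of a nonempty window $W_i\subset\Omega$ and a template $s_i:W_i\to\mathbb R^B$. We are given $M$ candidates, and we put $L=\log_2(4nM)$. Candidate $i$ *covers* the pixels of $W_i$. It is an *$r$-occurrence* in $X$ if
$$\|X-s_i\|_{W_i}\le r .$$

The main case is that of a *pattern* $(P,s)$ in an $N\times N$ image, where $P\subset\mathbb Z^2$ is finite and $s:P\to\mathbb R^B$. The candidates are the positions $e$ with $e+P\subset\Omega$, and
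$$W_e=e+P,\qquad s_e(t)=s(t-e).$$
The shape is *convex* if $P=\operatorname{conv}(P)\cap\mathbb Z^2$. General candidates also cover finite dictionaries of patterns, rotations, scales and gains.

Let $0\le r\le R<\infty$. The *$(r,R)$-matching problem* is to report a set of candidates that contains all $r$-occurrences and only $R$-occurrences. Let $m^*(r,R)$ be the least $m$ such that some algorithm taking at most $m$ measurements solves this problem on every image with probability at least $2/3$.

### 2.2 Essential occurrences and open families

**Definition 1.** A set $E$ of candidates is *essential* if each member covers a *private* pixel, that is, one covered by no other member. Let $\mu$ be the largest size of an essential set. Let $\nu(r)$ be the largest size of an essential set whose members are all $r$-occurrences in one image.

For a pattern, $E$ is essential when deleting any element of $E$ shrinks the sumset $E+P$. For example, a constant run of $2b$ pixels contains $b+1$ occurrences of a constant segment of length $b$, but an essential set contains at most two of them. Note that $\mu$ depends only on the windows.

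**Definition 2.** Let $F\subset\Omega$ and let $Y$ be an image. Candidate $i$ is *$r$-open* for $(F,Y)$ if
$$W_i\not\subset F\qquad\text{and}\qquad \|Y-s_i\|_{W_i\cap F}\le r .$$
The *depth* $\Delta$ of a nonempty family $A$ of $r$-open candidates is the largest number of its members that cover one pixel outside $F$. We put
$$\kappa(r)=\max_{F,\,Y,\,A}\ \frac{|A|}{\Delta}.$$

An open candidate is still undecided once the pixels of $F$ are known, and one further pixel bears on at most $\Delta$ members of $A$. The function $\kappa$ is nondecreasing, with $1\le\kappa\le M$.

### 2.3 Main results

Throughout, $C$ denotes an absolute constant.

**Theorem 2.1.** *For every family of candidates, every $r\ge0$ and every $0<\varepsilon\le1$, with $R=(1+\varepsilon)r$,*
$$\tfrac13\,\kappa(r)\ \le\ m^*(r,R)\ \le\ C\varepsilon^{-2}L^6\,\kappa(R).\tag{1}$$
*The upper bound is attained by an algorithm that does not know $\kappa$ and uses masks with entries in $\{0,\pm1\}$. With probability at least $1-1/(4nM)$, it is correct and stops after that many measurements, $O(L^2)$ rounds and polynomially many operations.*

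The two values of $\kappa$ in (1) coincide for exact matching. By monotonicity, they are within a factor 2 for all but $\log_2M$ of the tolerances in any geometric progression of ratio $1+\varepsilon$.

**Theorem 2.2.** *We always have $\nu(r)\le\kappa(r)\le\mu$, with equality throughout for a constant pattern of any shape. For every pattern of convex shape,*
$$\nu(r)\le\kappa(r)\le18\,\nu(r).$$

So $\nu$ governs each individual convex pattern, and $\mu$ governs the hardest pattern of any given shape.

**Theorem 2.3.** *Fix any pattern and any $0\le r\le R<\infty$. Suppose that an algorithm chooses all its masks in one round and solves the $(r,R)$-matching problem on every image with probability at least $1-\delta$. Then it takes at least $(1-2\delta)M$ measurements.*

This includes Gaussian, circulant and shifted masks. It does not conflict with the experiments in [8], which concern particular images.

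## 3. Adaptive compressive matching

### 3.1 Exact matching

The idea is easiest to see when $r=0$. Where many undecided candidates overlap, their templates predict the image. A correct prediction can be confirmed in bulk, and a wrong one eliminates many candidates.

**Proposition 3.1.** *We have $m^*(0,0)\le CL^2\kappa(0)$.*

*Proof.* Let $F$ be the set of pixels whose values are known, initially empty. Let $A$ be the set of $0$-open candidates for $(F,X)$. If $A$ is empty, the answer is known.

Otherwise, we run a simulation that uses no measurements. Choose a pixel outside $F$ covered by the most open candidates. Guess that it takes the value most frequent among their templates, and add it to $F$ as if the guess were right. Repeat until no candidate is open.

One Gaussian mask supported on the first $j$ guessed pixels decides, almost surely, whether these $j$ guesses are all right. A binary search with $O(L)$ measurements therefore either confirms all guesses or finds the first wrong one. In the first case we are done. In the second, we keep the earlier guesses, read the offending pixel and start again.

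Just before the wrong guess, the simulated open family $A'\subset A$ was the true one. The pixel is covered by at least $|A'|/\kappa(0)$ of its members, and at least half of these disagree with its true value. Each restart thus multiplies $|A|$ by at most $1-1/(2\kappa(0))$. Hence there are $O(\kappa(0)L)$ restarts. ∎

### 3.2 Matching with a tolerance

When $r>0$, every guess may be slightly wrong. We then sample the prediction error in proportion to its size. To avoid any dependence on the dynamic range, we truncate it. For $v\ge0$, put
$$\varphi(v)=\min(v/r,\,2)\quad\text{if } r>0,\qquad \varphi(v)=2\cdot\mathbf 1_{v>0}\quad\text{if } r=0,$$
and let $\ell(x,y)=\varphi(|x-y|)^2$.

The function $\varphi$ is nondecreasing and concave, and $\varphi(0)=0$. Hence $\sqrt\ell$ is a metric, and
$$\ell(x,z)\le2\ell(x,y)+2\ell(y,z).\tag{2}$$
For $W\subset W_i$ we also have
$$\begin{aligned}
\|X-s_i\|_W\le r\ &\Longrightarrow\ \sum_{t\in W}\ell(X_t,s_i(t))\le1,\\
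\sum_{t\in W}\ell(X_t,s_i(t))\le1+\varepsilon\ &\Longrightarrow\ \|X-s_i\|_W\le R .
\end{aligned}\tag{3}$$
The second implication holds because a truncated term equals 4.

**Lemma 3.2.** *Let $Z$ be an image on $F\subset\Omega$, and let $\tau>0$ and $\sigma\ge1$ be given. Put $\pi_t=\min(1,\tau\varphi(|Z_t|)^2)$. Let $u_t$ be independent and uniform in $(0,1]$, and let $S=\{t:u_t\le\pi_t\}$.*

*There is a two-round procedure that takes $O(\sigma L^3)$ measurements of $Z$, with mask entries in $\{0,\pm1\}$. If $\sum_t\pi_t\le\sigma$, it returns $S$ and $Z|_S$ with probability at least $7/8$.*

The proof is in Appendix A. We apply the lemma to $Z=X-p$ for a known prediction $p$, so that a measurement of $X$ yields a measurement of $Z$.

Put $\eta=\varepsilon/207$, and let $\lambda_0$ be the least power of two that is at least $4n$.

---

**Algorithm 1: Adaptive compressive pattern matching**

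Let $A$ be the set of all candidates and let $k=1$. While $A\neq\emptyset$, run the following *phase*.

Set $a=|A|$. For $\lambda=\lambda_0,\lambda_0/2,\dots,4$, run the following *step*.

1. *Select.* Put $A_t=\{i\in A:t\in W_i\}$ and $F=\{t:|A_t|\ge a/(4k)\}$.

2. *Predict.* For $t\in F$, choose $p_t$ among the values $s_j(t)$, $j\in A_t$, so as to minimize $\sum_{i\in A_t}\ell(p_t,s_i(t))$. For $i\in A$, put
$$G_i=\sum_{t\in W_i\cap F}\ell(p_t,s_i(t)),\qquad \xi_i=\eta(1+\lambda+G_i).$$

3. *Measure.* Apply Lemma 3.2 to $X-p$ on $F$, with $\tau=4/(\eta^2\lambda)$ and $\sigma=160k/\eta^2$. For each $i\in A$, compute
$$G_i+\sum_{t\in S\cap W_i}\frac{\ell(X_t,s_i(t))-\ell(p_t,s_i(t))}{\pi_t}.\tag{4}$$
Run $\lceil CL\rceil$ independent copies in parallel, and let $\widehat D_i$ be the median of the results.

4. *Decide.* Reject $i$ if $\widehat D_i>1+\xi_i$. Otherwise, report $i$ if $W_i\subset F$ and $3\xi_i\le\varepsilon$. Remove the rejected and reported candidates from $A$.

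If $|A|>a/2$ at the end of the phase, double $k$.

---

### 3.3 Analysis

Within a step, the quantity being estimated is
$$D_i=\sum_{t\in W_i\cap F}\ell(X_t,s_i(t)).$$

**Lemma 3.3.** *Suppose that $\sum_{i\in A}D_i\le a\lambda$ at the start of a step. Then $\sum_{i\in A}G_i\le4a\lambda$. Moreover, with probability at least $1-Me^{-CL/8}$, the following hold.*

*(i) No $r$-occurrence is rejected.*

*(ii) Every candidate that is not rejected satisfies $D_i\le1+3\xi_i$.*

*(iii) The sum of $D_i$ over the candidates that are not rejected is at most $a\lambda/2$.*

*Proof.* We first bound the error of the prediction. For $t\in F$, put
$$\Lambda_t=\sum_{i\in A_t}\ell(X_t,s_i(t)),\qquad w_t=\ell(X_t,p_t).$$
Then $\sum_t\Lambda_t=\sum_iD_i\le a\lambda$. By the choice of $p_t$ and by (2),
$$\sum_{i\in A_t}\ell(p_t,s_i(t))\le\frac1{|A_t|}\sum_{i,j\in A_t}\ell(s_j(t),s_i(t))\le4\Lambda_t .$$
Summing over $t$ gives $\sum_iG_i\le4a\lambda$.

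Applying (2) again gives $|A_t|\,w_t\le2\Lambda_t+8\Lambda_t$. Since $|A_t|\ge a/(4k)$ on $F$, we obtain
$$\sum_{t\in F}w_t\le40k\lambda .\tag{5}$$
This bound does not involve the number of pixels in $F$. It gives $\sum_t\pi_t\le40k\lambda\tau=\sigma$, so Lemma 3.2 applies.

Next we bound the error of the estimate. Fix $i$, and let $d_t$ be the numerator in (4). As $\sqrt\ell$ is a metric,
$$|d_t|\le\sqrt{w_t}\left(\sqrt{\ell(X_t,s_i(t))}+\sqrt{\ell(p_t,s_i(t))}\right).$$
In particular, $d_t=0$ when $\pi_t=0$. With the true set $S$, the expression (4) therefore has mean $D_i$ and variance at most
$$\sum_{t\in W_i\cap F:\ 0<\pi_t<1}\frac{d_t^2}{\tau w_t}\le\frac{2(D_i+G_i)}{\tau}.$$
By Chebyshev's inequality, with probability at least $7/8$ its error is at most
$$2\eta\sqrt{\lambda(D_i+G_i)}\le\eta(\lambda+D_i+G_i).$$
Allowing for failure of the sampler, each copy meets this bound with probability at least $3/4$. Hoeffding's inequality and a union bound give, with the stated probability,
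$$|\widehat D_i-D_i|\le\eta(\lambda+D_i+G_i)\qquad\text{for all } i\in A.\tag{6}$$

Assume (6). An $r$-occurrence has $D_i\le1$ by (3), so $\widehat D_i\le1+\xi_i$. This proves (i).

If $i$ is not rejected, then
$$(1-\eta)D_i\le1+\xi_i+\eta(\lambda+G_i)=1-\eta+2\xi_i .$$
This proves (ii).

Finally, summing (ii) gives at most
$$a+3\eta(a+a\lambda+4a\lambda)\le a+18\eta a\lambda\le a\lambda/2,$$
because $\lambda\ge4$ and $\eta\le1/72$. This proves (iii). ∎

*Proof of the upper bound in Theorem 2.1.* Suppose first that (i)–(iii) hold at every step where the hypothesis of Lemma 3.3 holds.

That hypothesis holds at the first step of each phase, since $D_i\le4n$. During a phase, $A$ shrinks while $a$ and $k$ stay fixed. So $F$ shrinks, and no $D_i$ increases. By (iii), the hypothesis then holds at every step.

By (i), no $r$-occurrence is rejected. By (ii) and (3), every reported candidate is an $R$-occurrence. The output is therefore correct if the algorithm stops.

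Consider the last step of a phase, where $\lambda=4$. Since $\sum_iG_i\le16a$, at most $a/4$ candidates have $G_i>64$. Let $A'$ be the set of candidates with $G_i\le64$ that remain after this step.

Each $i\in A'$ has $3\xi_i\le207\eta=\varepsilon$. It was not reported, so $W_i\not\subset F$. By (ii) and (3), it is $R$-open for $(F,X)$. Every pixel outside $F$ is covered by fewer than $a/(4k)$ members of $A'$. Definition 2 now gives
$$|A'|\le\kappa(R)\,\frac a{4k}.$$

Thus a phase with $k\ge\kappa(R)$ halves $|A|$. It follows that $k<2\kappa(R)$ throughout. Each phase either halves $|A|$ or doubles $k$, so there are $O(L)$ phases and $O(L^2)$ steps. A step takes two rounds and $O(k\eta^{-2}L^4)$ measurements, which gives the bound in (1).

For $C$ large, the probability that a first failure occurs within these $O(L^2)$ steps is at most $1/(4nM)$. To bound $m^*$, we stop the algorithm when it exceeds the stated budget. ∎

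## 4. Optimality

### 4.1 Adaptive masks

A mask can mix many pixels, and so might seem able to test many open candidates at once. We construct a clutter in which the answer to any mask is dominated by a single pixel.

For $\rho,h>0$, let $\gamma_h$ be the law of a vector $V\in\mathbb R^B$ whose direction is uniform and for which $\log(|V|/\rho)$ is independent of the direction and uniform in $[0,h]$.

**Lemma 4.1.** *Let $T\subset\Omega$, and let $(V_u)_{u\in T}$ be independent with laws $\gamma_{h_u}$, where all $h_u\ge h$. Let $g\in\mathbb R^T$ and let $g_t\ne0$. Write $V'=(V_u)_{u\ne t}$, and let $c(V')\in\mathbb R^B$ satisfy $|c(V')|\le\sum_{u\ne t}|g_uV_u|$.*

*Restrict to the event that $|g_tV_t|>|g_uV_u|$ for all $u\ne t$. Then the resulting sub-probability laws of*
$$(g_tV_t,\ V')\qquad\text{and}\qquad(g_tV_t+c(V'),\ V')$$
*differ by at most $(B+2)n/h$ in total variation norm.*

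The proof is in Appendix B. The next proposition, with $\delta=1/3$, completes the proof of Theorem 2.1.

**Proposition 4.2.** *Let $0\le r\le R<\infty$. If an algorithm with at most $m$ measurements solves the $(r,R)$-matching problem on every image with probability at least $1-\delta$, then $m\ge(1-2\delta)\kappa(r)$.*

*Proof.* Take $F$, $Y$, $A$ attaining $\kappa(r)=|A|/\Delta$, and put $U=\Omega\setminus F$. Let $\rho$ exceed all $|s_i(t)|$. Draw $(V_t)_{t\in U}$ independently from $\gamma_H$. We shall let $H\to\infty$.

Let $X^0$ equal $Y$ on $F$ and $V$ on $U$. For $i\in A$, obtain $X^i$ from $X^0$ by writing $s_i$ on $W_i\cap U$. Then $i$ is an $r$-occurrence in $X^i$. With probability $1-o(1)$, it is not an $R$-occurrence in $X^0$.

*Pivots.* Fix the coins of the algorithm. We reduce its masks by Gaussian elimination. From each new mask, subtract its restriction to $F$ and a combination of the earlier reduced masks, so that the result $g$ vanishes on $F$ and on all earlier pivots. If $g\ne0$, its *pivot* is the pixel $t$ maximizing $|g_tV_t|$, with ties broken in a fixed order. The elimination is possible because the reduced masks are triangular on their pivots.

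The answer to the original mask is a known linear combination of $Y|_F$ and of the answers to the reduced masks. We call the list of pivots and reduced answers the *history*. It determines the behaviour of the algorithm.

*An ideal experiment.* Suppose that we answer each reduced mask $g\ne0$ by $g_tV_t$, where $t$ is its pivot, and answer $g=0$ by $0$. Conditioning on such an answer and its pivot only imposes a separate upper bound on each remaining $|V_u|$. By induction, given the history, the non-pivot vectors are independent with laws $\gamma_{h_u}$, where $h_u\ge\log(|V_u|/\rho)$. In particular, all $h_u$ are at least $\sqrt H$, except with probability at most $n/\sqrt H$.

*Comparison.* We compare this experiment with the true run on $X^i$, discarding both runs as soon as a pivot falls in $W_i$. In either run, the *state* consists of the history and the non-pivot vectors $V_u$. The next state is a function of the current one.

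If the new pivot $t$ is outside $W_i$, the true reduced answer is
$$g_tV_t+\sum_{u\ne t}g_uX^i_u,\qquad\text{where } |X^i_u|\le|V_u| .$$
Apply Lemma 4.1 conditionally on the history, and sum over $t$. This shows that the true and ideal transitions, applied to the ideal law of the state, give laws at distance at most
$$\frac{(B+2)n^2+2n}{\sqrt H}.$$
Applying one transition to two laws cannot increase their distance. These errors therefore add, and after $m$ measurements the distance is $o(1)$, uniformly in the coins. The same comparison holds for $X^0$, with no run discarded.

*Conclusion.* Now average over the coins. Let $q_i$ be the probability that some pivot of the ideal experiment lies in $W_i$.

The comparison with $X^0$ shows that the ideal experiment omits $i$ with probability at least $1-\delta-o(1)$. The comparison with $X^i$ then shows that the algorithm omits $i$ on $X^i$ with probability at least $1-\delta-q_i-o(1)$. This probability is at most $\delta$, so $q_i\ge1-2\delta-o(1)$.

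There are at most $m$ pivots, and each lies in at most $\Delta$ windows of $A$. Hence
$$(1-2\delta-o(1))\,|A|\le\sum_{i\in A}q_i\le m\Delta .$$
Letting $H\to\infty$ finishes the proof. ∎

This proof uses a very large dynamic range. The number $\nu(r)$ is an obstruction for a simpler reason as well. Take $\nu(r)$ essential occurrences, and alter any subset of their private pixels by more than $r+R$. The resulting $2^{\nu(r)}$ images require different answers. So any sensor, linear or not, must deliver $\nu(r)-O(1)$ bits.

### 4.2 Masks fixed in advance

*Proof of Theorem 2.3.* Let $\Phi$ be the random $m\times n$ sensing matrix, with its columns in the lexicographic order of the pixels. Let $t_e$ be the last pixel of $e+P$. These pixels are distinct for distinct $e$.

Say that $e$ is *visible* if column $t_e$ is not in the span of the later columns. The columns with this property are linearly independent, so at most $m$ positions are visible.

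Fix $e$. Let $X$ equal $s_e$ on $W_e$, and let its other entries be independent centred Gaussians of variance $H$. Obtain $X'$ by adding a fixed vector of norm $R+1$ at $t_e$. The algorithm must report $e$ on $X$ and must omit it on $X'$.

Condition on a matrix $\Phi$ for which $e$ is not visible. Column $t_e$ then lies in the span of the columns outside $W_e$. So $\Phi X$ and $\Phi X'$ are Gaussian with the same covariance, and their means differ by a fixed element of the range of that covariance. Their total variation distance tends to $0$ as $H\to\infty$.

By dominated convergence, $e$ must be visible with probability at least $1-2\delta$. Summing over $e$ gives $m\ge(1-2\delta)M$. ∎

## 5. Influence of the pattern

### 5.1 Arbitrary shapes

We prove the first part of Theorem 2.2.

Let $E$ be an essential set of $r$-occurrences in $Y$. Let $F$ be the complement of a choice of one private pixel for each member. Then $E$ is an $r$-open family of depth 1, so $\nu(r)\le\kappa(r)$.

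Next, let $A$ be an open family of depth $\Delta$. Let $T\subset\Omega\setminus F$ be a minimal set meeting all its windows, so that $|A|\le\Delta|T|$. By minimality, for each $t\in T$ some window meets $T$ only in $t$. The corresponding candidates form an essential set. Hence $|T|\le\mu$, and $\kappa(r)\le\mu$.

For a constant pattern, every position is an occurrence in the constant image, so $\nu(r)=\mu$.

### 5.2 Convex shapes

**Lemma 5.1.** *Let $P$ be convex and let $E$ be a set of positions. Join two positions if some pixel is covered by them and by no other member of $E$. This graph has at most $3|E|$ edges.*

*Proof.* Enlarge $\operatorname{conv}(P)$ slightly to a compact convex set $K$ that has $P$ in its interior and contains no other lattice point. Position $e$ covers $t$ exactly when $e\in t-K$.

Draw the edges as segments. By convexity, no edge passes through a third point of $E$. We show that edges $ee'$ and $ff'$ with four distinct ends are disjoint, so that the graph is planar.

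These edges come from translates $K_1$ and $K_2=K_1+v$ of $-K$. Rotate the plane so that $v$ points upwards. Let $\alpha$ be the concave function describing the top of $K_1$, and $\beta$ the convex function describing the bottom of $K_2$.

The points $e,e'$ lie strictly below both graphs, and $f,f'$ lie strictly above both. Therefore the whole segment $ee'$ lies below $\alpha$, and the whole segment $ff'$ lies above $\beta$.

It follows that each of $e,e'$ is below any point of $ff'$ on its vertical line. Likewise, each of $f,f'$ is above any point of $ee'$ on its vertical line. If the horizontal projections of the two segments overlap, then $ff'$ is strictly above $ee'$ at both ends of the overlap, and hence throughout. ∎

*End of the proof of Theorem 2.2.* Let $A$ be an $r$-open family for $(F,Y)$, of depth $\Delta$. Say that two members *conflict* if they cover a common pixel outside $F$.

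If $\Delta=1$, there are no conflicts. Otherwise, keep each member independently with probability $1/\Delta$. A conflicting pair becomes an edge of the graph in Lemma 5.1 with probability at least
$$\Delta^{-2}(1-1/\Delta)^{\Delta-2}\ge\frac1{\mathrm e\,\Delta^2}.$$
The expected number of edges is at most $3|A|/\Delta$. So there are at most $3\mathrm e\,\Delta|A|$ conflicts, and the conflict graph has average degree less than $17\Delta$. By Turán's theorem, there is a conflict-free set $E\subset A$ with $|E|\ge|A|/(18\Delta)$.

The sets $W_e\setminus F$, $e\in E$, are nonempty and disjoint. Keep $Y$ on $F$, and write $s_e$ on each $W_e\setminus F$. In the resulting image, $E$ is an essential set of $r$-occurrences. Hence $|A|/\Delta\le18\nu(r)$. ∎

Convexity cannot be dropped. Let $P$ be a thin cross with four arms of length $b$, let $s$ be injective, and let $N=3b+1$. Any two of the $(b+1)^2$ windows share a pixel on which their templates disagree, so $\nu(0)=1$. But a pixel lies in at most $2b+1$ windows, so taking $F=\emptyset$ gives $\kappa(0)\ge b/2$.

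### 5.3 Examples

**Proposition 5.2.** *Let $P=\{0,\dots,b-1\}^2$ and $N\ge2b$. Let $s$ be the restriction to $P$ of a $q\mathbb Z^2$-periodic function, where $1\le q\le b$. Suppose that*
$$\|s-s(\cdot-v)\|_{P\cap(P+v)}>2r$$
*for all $v\in\mathbb Z^2\setminus q\mathbb Z^2$ with $\|v\|_\infty<b/2$. Then $\nu(r)$ is of order $N^2/(bq)$.*

*Proof.* Divide the positions into $O(N^2/b^2)$ square cells of side $\lceil b/2\rceil$. By the triangle inequality, the $r$-occurrences in one cell are congruent modulo $q$. They therefore occupy $O(b/q)$ rows. An essential set has at most two members in each row of a cell, since of three windows the outer two cover the middle one. This gives the upper bound.

For the lower bound, take the periodic image and put $c=\lceil2b/q\rceil$. Among the positions $(e_1,e_2)\in q\mathbb Z^2$, keep those for which $(e_1+e_2)/q$ lies in the most frequent class modulo $c$. There are at least $N^2/(12bq)$ of them.

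If one of them, $e'$, covers the corner pixel $e$ of another, then the coordinates of $e-e'$ are nonnegative. Their sum is less than $qc$ and divisible by $qc$, so $e=e'$. The set is therefore essential. ∎

**Proposition 5.3.** *If $P$ is convex and $\operatorname{conv}(P)$ contains a disc of radius $\rho\ge1$, then $\mu\le CN^2/\rho$.*

*Proof.* By John's theorem, $K=\operatorname{conv}(P)$ contains an ellipse and is contained in the concentric ellipse twice as large. The semi-axes of the inner ellipse satisfy $N\ge\alpha\ge\beta\ge\rho/2$.

Apply a linear map taking this ellipse to a unit disc with centre $c$. Distinct lattice points are now at distance at least $1/\alpha$. The positions are covered by $O(N^2/(\alpha\beta))$ squares of side $1/2$.

Let $E$ be essential, with private pixels $t_e$, and put $x_e=t_e-e\in K$. Since $|c-x_e|\le2$, the convex hull of $x_e$ and the unit disc contains $x_e+z$ whenever $|z|\le\sqrt3/2$ and $z$ is within $30^\circ$ of $c-x_e$. If $x_e=c$, any direction may be used. On the other hand, $x_e+(e-e')\notin K$ for every other $e'\in E$.

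Sort the members of $E$ by their square and by the direction of $c-x_e$, using twelve sectors of $30^\circ$. Within a class, every difference $e-e'$ makes an angle of at least $15^\circ$ with the line bisecting the sector. The projections perpendicular to that line are thus at least $(\sin15^\circ)/\alpha$ apart. Each class has $O(\alpha)$ members, so $|E|=O(N^2/\beta)$. ∎

The table gives the resulting optimal rates $m/n$, for fixed $\varepsilon$ and up to powers of $L$. The pattern is assumed to fit in a square of side $N/2$. In the first three rows, the hypothesis of Proposition 5.2 is assumed at tolerance $R$.

| Pattern | Adaptive masks | Masks fixed in advance |
|---|---|---|
| Aperiodic $b\times b$ square | $1/b^2$ | order 1 |
| $b\times b$ square with period lattice $q\mathbb Z^2$ | $1/(bq)$ | order 1 |
| Constant $b\times b$ square | $1/b$ | order 1 |
| Any convex pattern of inradius $\rho$ | at most $1/\rho$ | order 1 |

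## 6. Conclusions and perspectives

A pattern can be located from few linear measurements even in an image that is not compressible and cannot be reconstructed. The required number is governed by $\kappa$ in general. For convex shapes, it is governed by the largest number of essential occurrences. In the worst case, this saving is available only when the masks can depend on earlier answers.

The results are asymptotic. We have not optimized the factor $L^6$ or the constants, and we make no claim about performance on small images. The image may be noisy, but the measurements are taken to be exact.

Three questions remain open: the right power of the logarithm, the trade-off between rounds and measurements, and the effect of sensor noise under a fixed light budget.

## Appendix A. Proof of Lemma 3.2

Put $J=\lceil\log_2(2n)\rceil$ and $q=\lceil32J\sigma\rceil$. The procedure draws the $u_t$ itself.

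The expected number of pixels with $u_t\le2^{-J}$ is at most 1. Except with probability $1/32$ there are at most 32 of them, and we read them directly. If there are more, we return the empty set.

The other pixels are divided into the levels
$$U_j=\{t:2^{-j}<u_t\le2^{1-j}\},\qquad1\le j\le J .$$
Put $\omega_j=\sum_{t\in U_j}\min(1,2^j\pi_t)$. Its expectation is at most $\sigma$. So, except with probability $1/32$, we have $\omega_j\le q$ for all $j$. Fix the $u_t$ so that this holds.

Let $H_j=\{t\in U_j:\pi_t>2^{-j}\}$. Then $S\cap U_j\subset H_j$ and $|H_j|\le q$. It suffices to find a short list containing $H_j$.

Suppose that $H_j\ne\emptyset$, and put $\theta=\min_{t\in H_j}|Z_t|>0$. For $t\in U_j\setminus H_j$,
$$\tau\varphi(|Z_t|)^2=\pi_t\le2^{-j}<\tau\varphi(\theta)^2 .$$
Hence $|Z_t|<\theta$, and concavity gives
$$\frac{|Z_t|^2}{\theta^2}\le\frac{\varphi(|Z_t|)^2}{\varphi(\theta)^2}\le2^j\pi_t .$$
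Summing, we obtain
$$\sum_{t\in U_j\setminus H_j}|Z_t|^2\le q\theta^2 .\tag{7}$$

In the first round, assign the pixels of $U_j$ independently and uniformly to $256q$ buckets, with independent random signs. Measure the signed sum of each bucket.

Fix $t\in U_j$. Its bucket contains another element of $H_j$ with probability at most $1/256$. By (7), the contribution of the remaining other pixels has mean square at most $\theta^2/256$. Its norm exceeds $\theta/4$ with probability at most $1/16$. So the norm of the bucket sum is within $\theta/4$ of $|Z_t|$ with probability more than $0.9$.

Repeat this $O(L)$ times in parallel and take medians. Except with probability $1/32$, the estimates have this accuracy for all pixels of all levels with $H_j\neq\emptyset$.

Each pixel of $H_j$ then has an estimate of at least $3\theta/4$. Any pixel with such an estimate has $|Z_t|\ge\theta/2$, and by (7) there are at most $5q$ of these. The $5q$ largest estimates of the level therefore include all of $H_j$. The procedure does not need to know $\theta$.

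In the second round, read these pixels at every level. Compute their $\pi_t$, and keep those with $u_t\le\pi_t$. The total failure probability is at most $3/32$, and the number of measurements is $O(JqL)=O(\sigma L^3)$. ∎

## Appendix B. Proof of Lemma 4.1

Condition on $V'$. Let $b$ be the largest of $\rho$ and the numbers $|g_uV_u|/|g_t|$, $u\ne t$. On the stated event, $V_t$ has the sub-probability density
$$\psi(v)=\frac{|v|^{-B}}{c_B\,h_t}\ \mathbf 1\{b\le|v|\le\rho e^{h_t}\},$$
where $c_B$ is the area of the unit sphere in $\mathbb R^B$. We must compare $\psi$ with its translate by $z=c(V')/g_t$, and $|z|\le nb$.

The distributional gradient of $\psi$ has mass at most $B/(h_tb)$ inside the shell, and at most $1/(h_tb)$ on each of its two boundary spheres. Therefore
$$\|\psi-\psi(\cdot-z)\|_{L^1}\le|z|\,\frac{B+2}{h_t\,b}\le\frac{(B+2)n}{h}.$$
Integrating over $V'$ proves the lemma. ∎
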